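\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,enumitem}

\newcommand{\AAA}{\mathcal A}
\newcommand{\LLL}{\mathcal L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{{\rm VC}}
\newcommand{\error}{{\rm error}_{\mu}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\score}{{\rm score}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{obs}[thm]{Observation}
\newtheorem{claim}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\Large The Price of Privacy in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em private active learner} receives a pool of unlabeled examples, asks for a few labels, and publishes a differentially private hypothesis. Beimel, Nissim, and Stemmer (SODA 2015) showed that, given enough unlabeled data, such a learner needs essentially no more labels than a non-private {\em passive} learner. We ask whether it can also match a non-private {\em active} learner.

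We show that it cannot, and we determine the worst-case cost, up to logarithmic factors, for learning under a fixed distribution. There are problems that can be learned with $m$ labels, for which every learner with a polynomial-size pool needs $\widetilde\Omega(m^{3/2})$ labels under approximate privacy and $\widetilde\Omega(m^2)$ labels under pure privacy. Conversely, every active learner that uses $m$ labels can be made private with $\widetilde O(m^{3/2})$ and $O(m^2)$ labels, respectively. More generally, for a class of metric entropy $D$ and a pool of size $N\le 2^D$, privacy multiplies the number of labels by $\widetilde\Theta(\sqrt{D/\log N})$ and $\widetilde\Theta(D/\log N)$ in the worst case. Removing the overhead therefore takes a pool of nearly exponential size. The lower bounds are unconditional, and they apply to improper learners that know the distribution and keep their queries secret.
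\end{abstract}

\section{Introduction}

A {\em private active learner} holds a large pool of unlabeled examples, one for each individual. It adaptively asks for some of their labels, and then publishes a hypothesis subject to differential privacy~\cite{DMNS06}. The model was introduced by Balcan and Feldman~\cite{BF13}. It describes situations in which records are sensitive and plentiful, while every label is expensive.

Private learning~\cite{KLNRS08} can require many more examples than non-private learning~\cite{BBKN14,FX14}. Beimel, Nissim, and Stemmer~\cite{BNS15} discovered that this cost can be paid in {\em unlabeled} examples. They converted any private PAC learner for a class $C$ into a private active learner that reaches error $O(\alpha)$ with $\widetilde O(\VC(C)/\alpha)$ labels, whatever the privacy parameters are. Up to a logarithmic factor, this is the number of labels that a non-private passive learner needs.

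The purpose of active learning, however, is to do better than passive learning. For most classes of interest this is possible only under favorable distributions, and then the savings can be exponential~\cite{Das05,HY15}. Balcan and Feldman showed that some of these savings survive privacy: a learner that accesses its data through {\em active statistical queries} can be made private. Their result covers thresholds, and homogeneous halfspaces under isotropic log-concave distributions. Together, the two works suggest that privacy might always be free in terms of labels.

\begin{quote}
{\em Can every active learner be made private with roughly the same number of labels, if it is given polynomially more unlabeled examples?}
\end{quote}

\subsection{This Work}

The answer is negative. We prove matching upper and lower bounds on the number of labels that privacy costs when learning a class $C$ under a fixed distribution $\mu$. The cost is governed by the {\em metric entropy} $D$, the logarithm of the number of functions needed to approximate every concept in $C$ to within $2\alpha$. If $C$ can be learned with $m$ labels, then $D\le m+1$. Table~\ref{table:results} summarizes the bounds.

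\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline\hline
Non-private learner with $m$ labels & Pure privacy & Approximate privacy\\
\hline
Passive & at most $m$ & at most $m$\\
\hline
Active, metric entropy $D$ & $\widetilde\Theta\big(m\cdot D/\log N\big)$ & $\widetilde\Theta\big(m\cdot\sqrt{D/\log N}\big)$\\
\hline
Active, worst $D$, polynomial $N$ & $\widetilde\Theta(m^2)$ & $\widetilde\Theta(m^{3/2})$\\
\hline\hline
\end{tabular}
\caption{\small Worst-case number of labels for a private active learner with a pool of size $N$. Here $\epsilon=1$, and $\delta=N^{-2}$ in the last column. The pool is larger than a fixed polynomial in the parameters of the non-private learner, and $N\le2^D$ in the second row. The error and the failure probability may grow by constant factors.}
\label{table:results}
\end{table}

Our main result is the pair of lower bounds (Theorem~\ref{thm:main}). They hold even if the private learner is improper and computationally unbounded, is allowed an error larger by any constant factor, and has $\epsilon$ as large as $\log N$. The hard class is privately PAC learnable from $\poly(m)$ examples, and its non-private active learner runs in polynomial time. To the best of our knowledge, no polynomial gap between the label complexities of private and non-private active learning was known for a privately learnable class with an arbitrarily large polynomial pool.

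The upper bounds come from a generic transformation (Theorem~\ref{thm:upper}), which is not computationally efficient. We also show that, in the same fixed-distribution setting, every passive learner can be made private with no additional labels (Theorem~\ref{thm:passive}). The gap is thus due to the ability to choose which examples to label. We do not claim a separation for distribution-free learning.

\paragraph{The Lower Bound Construction.}
A point of noticeable probability appears many times in a large pool, so its label is in effect public. A lower bound must therefore come from rare points. The label of a rare point is a single bit, and a learner that knows $\mu$ can generate rare points of its own. Nevertheless, we have to force the hypothesis to reveal many bits about some rare point in the pool.

Our rare points are long strings called {\em seeds}. The labels of the frequent points store a table of polynomial size. Every seed describes a walk of length about $\ell$ in this table. For a $1/\ell$ fraction of the seeds, the walk reveals an approximation of the target concept, and the label of a seed tells whether it is one of these. A non-private learner finds a good seed in its pool with about $\ell$ queries and then follows one walk. Testing a seed that is not in the pool takes a whole walk, so finding a good seed in this way costs about $\ell^2$ queries.

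The table is built from a hash chain that is first computed forwards and then authenticated backwards. This prevents the learner from modifying or splicing walks, although exponentially many walks share the same cells. A learner with $k\ell$ queries thus sees at most $k$ approximations of the target, and each of them is tied to one individual. We show that privacy then forces $k$ to be large.

\subsection{Related Work}

The closest works are~\cite{BF13,BNS15}. Beimel et al.~\cite{BNS15} also proved an $\Omega(1/\alpha)$ label lower bound for thresholds, under the stronger requirement that the queried indices be private as well. Our lower bounds do not need this requirement. Chaudhuri and Hsu~\cite{CH11} gave distribution-dependent bounds for private passive learning. The role of metric entropy in learning under a fixed distribution goes back to~\cite{BI91,KMT93}.

Blocki et al.~\cite{BFGM24} separated private from non-private sublinear-time algorithms, also with exponent $3/2$. In their problem every individual holds a long secret-shared record, and the algorithm pays for each symbol that it reads. In active learning an individual hides only one bit, and all labels come from one concept, so a different construction is needed. Dinur et al.~\cite{DSWZ23} gave a separation for space complexity under cryptographic assumptions.

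We use several known techniques. Packing arguments for pure privacy appear in~\cite{HT10,BBKN14}. Fingerprinting lower bounds are due to Bun, Ullman, and Vadhan~\cite{BUV14}. We use the distribution and the score of Tardos~\cite{Tar08}, an analysis by differentiation as in~\cite{DSSUV15}, and padding with constant columns as in~\cite{BUV14,PTU24}. Our table uses Merkle--Damg{\aa}rd chaining~\cite{Mer89,Dam89}, and is similar in spirit to the locking schemes of Kilian, Petrank, and Tardos~\cite{KPT97}. The upper bounds combine sample-and-aggregate~\cite{NRS07,BTT18}, private multiplicative weights~\cite{HR10,HLM12}, and subsampling, which was used to save labels in~\cite{BF13,BNS15}. The privacy of posterior sampling, used in Section~\ref{sec:passive}, was studied in~\cite{DNMR14,WFS15}.

\section{Preliminaries}

This section defines the model. The standard tools that we use are stated in Appendix~\ref{sec:tools}.

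\paragraph{Notation.}
Throughout, $X$ is a finite domain, $\mu$ is a distribution on $X$, and $C$ is a class of functions from $X$ to $\{0,1\}$. The distance between two such functions is $\error(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)]$. We write $[n]=\{1,\dots,n\}$, and identify $\Z_Q$ with $\{0,\dots,Q-1\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $m$ and $1/\alpha$.

\paragraph{Differential Privacy.}
Two databases of equal size are {\em neighbors} if they differ in one entry.

\begin{defn}[\cite{DMNS06,DKMMN06}]
An algorithm $\AAA$ is {\em $(\epsilon,\delta)$-private} if $\Pr[\AAA(S)\in O]\le e^{\epsilon}\Pr[\AAA(S')\in O]+\delta$ for all neighbors $S,S'$ and all sets $O$ of outputs. Privacy is {\em pure} if $\delta=0$, in which case we say that $\AAA$ is $\epsilon$-private, and {\em approximate} otherwise.
\end{defn}

\paragraph{Active Learning.}
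We use the definitions of~\cite{BF13,BNS15}, with the distribution fixed. An active algorithm runs on a database $S=(x_i,y_i)_{i=1}^n\in(X\times\{0,1\})^n$. It sees the {\em pool} $x_1,\dots,x_n$, adaptively queries at most $m$ of the labels $y_i$, and outputs a hypothesis $h:X\to\{0,1\}$. It may depend on $C$ and $\mu$.

\begin{defn}
Such an algorithm is an {\em $(\alpha,\beta,n,m)$-AL} (active learner) for $(C,\mu)$ if for every $c\in C$ we have $\Pr[\error(c,h)>\alpha]\le\beta$ when the $x_i$ are drawn i.i.d.\ from $\mu$ and $y_i=c(x_i)$. It is an {\em $(\alpha,\beta,\epsilon,\delta,n,m)$-PAL} (private active learner) if, in addition, the map $S\mapsto h$ is $(\epsilon,\delta)$-private on $(X\times\{0,1\})^n$.
\end{defn}

Running an AL on $n$ random entries of a pool of size $N$ is always $(0,n/N)$-private. So, as usual, the interesting range is $\delta\ll1/N$.

\paragraph{Covers.}
A set $F$ of Boolean functions is an {\em $\alpha$-cover} of $C$ if every $c\in C$ is within distance $\alpha$ of a member of $F$.

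\begin{obs}[cf.~\cite{KMT93}]\label{obs:cover}
If $(C,\mu)$ has an $(\alpha,\frac12,n,m)$-AL, then $C$ has a $2\alpha$-cover of size at most $2^{m+1}$.
\end{obs}

\begin{proof}
A maximal set $F\subseteq C$ with pairwise distances above $2\alpha$ is a $2\alpha$-cover. For a fixed pool and fixed coins the learner has at most $2^m$ possible outputs, and each is within $\alpha$ of at most one member of $F$. Taking a uniform target in $F$ gives $\frac12\le2^m/|F|$.
\end{proof}

\section{A Generic Transformation of Active Learners}\label{sec:upper}

We start with the upper bounds. Algorithm $Aggregate$ runs $k$ copies of a given learner on random disjoint parts of the pool. It then combines their hypotheses, using $\mu$ and no further labels. Since most of the pool is ignored, the combining step may have a privacy parameter as large as $\frac12\ln N$.

Given hypotheses $h_1,\dots,h_k$ and a finite set $F'$ of candidates, let $Select(F',R,\epsilon')$ output $f\in F'$ with probability proportional to
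$$\exp\Big(\tfrac{\epsilon'}2\cdot\big|\{i:\error(f,h_i)\le R+\alpha\}\big|\Big).$$

\begin{algorithm}[ht]
\caption{$Aggregate$}
{\bf Setting:} A learner $\AAA$ with pool size $n$, a $2\alpha$-cover $F$ with $|F|\le2^D$, and parameters $k,\delta$.\\
{\bf Input:} A pool of size $N$.
\begin{enumerate}[itemsep=1pt,rightmargin=10pt]
\item Choose $kn$ distinct entries uniformly at random, in random order, and split them into $k$ blocks of size $n$. Run $\AAA$ on each block to obtain $h_1,\dots,h_k$. Let $\epsilon_0=\frac12\ln N$.
\item If $\delta=0$, return $Select(F,2\alpha,\epsilon_0)$.
\item Let $T=60\lceil D\rceil$ and $\nu=\frac3k\ln\frac1\alpha$. Give every $f\in F$ weight $1$. For $s=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Let $g_s$ be the pointwise weighted majority of $F$.
\item For $x\in X$, let $u_s(x)$ be $|\{i:h_i(x)\ne g_s(x)\}|$, clipped to the interval $[\frac k3,\frac{2k}3]$.
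\item Draw $z_s\in X$ with probability proportional to $\mu(z_s)\exp\big(\nu(u_s(z_s)-\frac{2k}3)\big)$.
\item Halve the weight of every $f\in F$ with $f(z_s)=g_s(z_s)$.
\end{enumerate}
\item Return $Select(\{g_1,\dots,g_T\},210\alpha,\epsilon_0/2)$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that $(C,\mu)$ has an $(\alpha,\frac1{100},n,m)$-AL, where $\alpha\le\frac13$, and a $2\alpha$-cover of size at most $2^D$, where $D\ge1$. Let $0<\epsilon\le1$, $0\le\delta<1$, $N\ge3$, and
$$k=\Big\lceil\frac{1000\,D}{\ln N}\Big\rceil\ \text{ if }\delta=0,\qquad
k=\Big\lceil\frac{1000\ln(1/\alpha)\sqrt{D\ln(N/\delta)}}{\ln N}\Big\rceil\ \text{ if }\delta>0.$$
If $N\ge(kn/\epsilon)^2$, then $Aggregate$ is a $(212\alpha,\frac1{10},\epsilon,\delta,N,km)$-PAL for $(C,\mu)$.
\end{thm}

\begin{proof}
We first prove privacy. Fix the coins of the $k$ copies. Changing one of the $kn$ chosen entries changes at most one $h_i$. By Proposition~\ref{prop:exp}, $Select(\cdot,\cdot,\epsilon')$ is $\epsilon'$-private in these entries, and each draw of $z_s$ is $2\nu$-private. When $\delta>0$, the choice of $k$ gives
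$$\rho:=2T\nu^2\le\frac{\ln^2N}{400\ln(N/\delta)},\qquad\text{so}\qquad\rho+2\sqrt{\rho\ln(1/\delta)}\le\frac{\ln N}{400}+\frac{\ln N}{10}\le\frac{\epsilon_0}2.$$
By Proposition~\ref{prop:comp}, in both cases the output is $(\epsilon_0,\delta)$-private in the chosen entries. Since $\frac{kn}Ne^{\epsilon_0}=kn/\sqrt N\le\epsilon$, Proposition~\ref{prop:sub} shows that $Aggregate$ is $(\epsilon,\delta)$-private.

For utility, fix $c\in C$, and fix $f^*\in F$ within $2\alpha$ of $c$. Call $h_i$ {\em good} if $\error(c,h_i)\le\alpha$. By Markov's inequality, at least $5k/6$ of the hypotheses are good, except with probability $\frac6{100}$. Assume that this is the case.

Suppose that $F'$ contains a function within $R$ of $c$. Its count in $Select(F',R,\epsilon')$ is at least $5k/6$, whereas a function at distance more than $R+2\alpha$ from $c$ has count at most $k/6$. Hence
\begin{equation}\label{eq:select}
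\Pr\big[\error(c,Select(F',R,\epsilon'))>R+2\alpha\big]\le|F'|\,e^{-\epsilon'k/3}.
\end{equation}
In Step~2 the right-hand side is at most $2^De^{-1000D/6}\le\frac1{100}$. This settles the case $\delta=0$.

Now let $\delta>0$. Let $U$ be the set of points on which more than $k/3$ of the $h_i$ disagree with $f^*$. On each such point more than $k/6$ good hypotheses disagree with $f^*$. Every good hypothesis is within $3\alpha$ of $f^*$, so $\mu(U)\le18\alpha$. The exponential factor in Step~3(c) is at most $1$ everywhere. Outside $U$, it equals $\alpha$ where $g_s$ agrees with $f^*$, and equals $1$ where they disagree. Call round $s$ {\em far} if $\error(g_s,f^*)>208\alpha$. In a far round, given the past,
$$\Pr[g_s(z_s)=f^*(z_s)]\le\frac{18\alpha+\alpha}{208\alpha-18\alpha}=\frac1{10}.$$
Let $J$ be the number of far rounds in which the weight of $f^*$ is halved. By the Azuma--Hoeffding inequality, $\Pr[J\ge0.3T]\le e^{-0.08T}\le\frac1{100}$.

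Every round multiplies the total weight by at most $3/4$. If all rounds are far, then $2^{-J}\le2^D(3/4)^T$, and so $J\ge0.4T-D\ge0.3T$. Therefore, except with probability $\frac1{100}$, some $g_s$ is within $210\alpha$ of $c$. By~(\ref{eq:select}), Step~4 then has error at most $212\alpha$, except with probability $Te^{-k\ln N/12}\le120De^{-1000\sqrt D/12}\le\frac1{100}$. The total failure probability is at most $\frac8{100}$.
\end{proof}

By Observation~\ref{obs:cover} we may always take $D=m+1$.

\begin{cor}\label{cor:upper}
Every $(\alpha,\frac1{100},n,m)$-AL yields private active learners with error $O(\alpha)$ and a pool of size $N=\poly(n,m,\frac1\epsilon,\log\frac1\alpha)$. They use $O(m^2)$ labels for $\delta=0$, and $O(m^{3/2}\log\frac1\alpha)$ labels for $\delta=N^{-2}$.
\end{cor}

\section{Lower Bounds on the Label Complexity of Private Learners}\label{sec:lower}

We now construct a class for which no private learner does significantly better than $Aggregate$. Fix a constant $\kappa\ge1$, the factor by which the private learner may increase the error. Hidden constants in this section may depend on $\kappa$. Let $\ell\ge d$ be integers, where $d$ is sufficiently large in terms of $\kappa$. Let $Q$ be the power of two with $\ell^5\le Q<2\ell^5$, and set
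$$r=d+\ell,\qquad\eta=\frac1{16\kappa},\qquad\alpha=\frac{2\eta}Q.$$

\subsection{The Concept Class}

A {\em secret} $\sigma=(H,K,G,\varphi,W)$ consists of
\begin{itemize}[itemsep=0pt]
\item hash functions $H_j:\Z_Q^2\to\Z_Q$ for $j\in[r]$, and key tables $K_j:\Z_Q^2\to\Z_Q$ for $0\le j<r$;
\item a function $G:\Z_Q\to\{0,1\}$;
\item functions $\varphi_j:\Z_Q^2\to\Z_Q\cup\{\bot\}$ and sets $W_j\subseteq\Z_Q$, for $j\in[d]$.
\end{itemize}
For $x=(x[1],\dots,x[r])\in\Z_Q^r$, let $v_0(x)=0$ and $v_j(x)=H_j(v_{j-1}(x),x[j])$. The {\em tag} of $x$ is $v_r(x)$.

The secret assigns values to two kinds of {\em cells}. Below, $j\in[r]$ is the {\em level} of the cell, and $t,v,a,u\in\Z_Q$.
\begin{itemize}
\item The {\em hash cell} $(j,v,a)$ has value $H_j(v,a)$.
\item The {\em gate} $(j,t,v,a,u)$ has tag $t$. It is {\em open} if $j=r$ and $H_r(v,a)=t$, or if $j<r$ and $u=K_j(t,H_j(v,a))$. A closed gate has value $\bot$. An open gate has value $(K_{j-1}(t,v),y)$, where $y=\varphi_j(t,a)$ if $j\le d$ and $G(t)=1$, and $y=\bot$ otherwise.
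\end{itemize}
We encode the values of cells as binary strings of a fixed length $O(\log Q)$.

The domain $X$ has three disjoint parts, which the secret labels by a function $c_\sigma$:
\begin{itemize}[itemsep=0pt]
\item A {\em seed} is a string $x\in\Z_Q^r$. Its label is $G(v_r(x))$.
\item A {\em table point} is a cell together with a bit position. Its label is that bit of the cell's value.
\item A {\em payload point} is a pair $(j,a)\in[d]\times\Z_Q$. Its label is $\one[a\in W_j]$.
\end{itemize}
The distribution $\mu$ is uniform within each part. It gives mass $\frac\eta{2Q}$ to the seeds, mass $\frac\eta{2Q}$ to the table points, and the remaining mass to the payload points. It does not depend on the secret.

\begin{defn}
The class $C$ consists of the functions $c_\sigma$ for which there is a vector $w\in\Z_Q^d$ such that
\begin{enumerate}[label={\rm(C\arabic*)},itemsep=0pt]
\item for every $j$, $W_j=\{w_j\}$ and $\varphi_j$ takes values in $\{w_j,\bot\}$;
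\item for all but at most $\eta d$ indices $j$, the function $\varphi_j$ is identically $w_j$;
\item at least a $\frac1{2\ell}$ fraction of the seeds have label $1$.
\end{enumerate}
\end{defn}

A secret has $\poly(\ell)$ bits, so $\log|C|=\poly(\ell)$. The indicators of the sets $\{(j,w_j):j\in[d]\}$ form an $\alpha$-cover of $C$ of size $Q^d=2^{O(d\log\ell)}$.

\begin{algorithm}[ht]
\caption{$SeedLearner$}
{\bf Input:} A pool that contains every table point and at least $12\ell$ seeds. (Fail otherwise.)
\begin{enumerate}[itemsep=1pt,rightmargin=10pt]
\item Query the first $12\ell$ seeds. Let $x$ be one with label $1$, and fail if there is none.
\item Read $r$ hash cells to compute $v_1(x),\dots,v_r(x)$. Let $t=v_r(x)$ and $u_r=0$.
\item For $j=r,\dots,1$, read the gate $(j,t,v_{j-1}(x),x[j],u_j)$, and call its value $(u_{j-1},y_j)$.
\item Output the indicator of the set of payload points $\{(j,y_j):j\le d,\ y_j\ne\bot\}$.
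\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:nonprivate}
$SeedLearner$ is an $(\alpha,\frac1{100},\poly(\ell),O(\ell\log\ell))$-AL for $(C,\mu)$.
\end{lem}

\begin{proof}
The learner queries $12\ell$ seeds and $2r$ cells of $O(\log\ell)$ bits each. There are $\poly(\ell)$ table points. Each of them has mass at least $1/\poly(\ell)$, and so does the set of seeds. Thus a pool of polynomial size is as required, except with probability $\frac1{200}$. By (C3), Step~1 fails with probability at most $e^{-6}<\frac1{200}$.

By downward induction on $j$, every gate in Step~3 is open and $u_{j-1}=K_{j-1}(t,v_{j-1}(x))$. Since $G(t)=1$, we get $y_j=\varphi_j(t,x[j])$ for all $j\le d$. By (C1) and (C2), the output errs on at most $\eta d$ payload points, whose mass is at most $\eta/Q$. The seeds and the table points add at most $\eta/Q$.
\end{proof}

For a hypothesis $h$, let $\hat w_j(h)$ be the least $a$ with $h(j,a)=1$, or $0$ if there is none.

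\begin{obs}\label{obs:decode}
If {\rm(C1)} holds and $\error(c_\sigma,h)\le\kappa\alpha$, then $\hat w_j(h)=w_j$ for at least $3d/4$ indices $j$.
\end{obs}

\begin{proof}
We have $\kappa\alpha=\frac1{8Q}$, and each payload point has mass at least $\frac1{2dQ}$. So $h$ errs on at most $d/4$ payload points.
\end{proof}

In both lower bounds we choose $(H,K,G)$ {\em at random}, as follows. All entries are independent, those of $H$ and $K$ are uniform in $\Z_Q$, and $G(t)=1$ with probability $1/\ell$.

\begin{claim}\label{claim:density}
For random $(H,K,G)$, condition {\rm(C3)} fails with probability at most $\frac1{100}$.
\end{claim}

\begin{proof}
Let $f_t$ be the fraction of seeds with tag $t$. If two distinct seeds have the same tag, then at some level two distinct inputs have the same hash value. For two fixed seeds this has probability at most $r/Q$, so $\E\sum_tf_t^2\le(r+1)/Q$. Given $H$, the fraction $\sum_tf_tG(t)$ has mean $1/\ell$ and variance at most $\sum_tf_t^2/\ell$. By Chebyshev's inequality, (C3) fails with probability at most $4\ell(r+1)/Q\le\frac1{100}$.
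\end{proof}

\subsection{What a Learner Can Read}

For the rest of this section, $\LLL$ is an active algorithm with a pool $x_1,\dots,x_N$ that makes at most $q\le\ell^2/100$ queries, and
$$k=\lfloor q/\ell\rfloor.$$
We show that $\LLL$ can access $\varphi$ only along $k$ seeds from its pool. This step does not use privacy.

Consider an execution on a pool labeled by $c_\sigma$. We count a query to a table point as a query to its whole cell. A query to the hash cell $(j,v,a)$, or to a gate $(j,t,v,a,u)$, {\em touches} the hash cell $(j,v,a)$. A query to a seed $x$ touches the $r$ hash cells $(j,v_{j-1}(x),x[j])$. A query to an open gate $(j,t,v,a,u)$ {\em issues} the entry $(t,v)$ of $K_{j-1}$. If moreover $j\le d$ and $G(t)=1$, then the answer {\em reads} the entry $(t,a)$ of $\varphi_j$.

\begin{defn}
A query is a {\em violation} if one of the following holds.
\begin{enumerate}[label={\rm(V\arabic*)},itemsep=0pt]
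\item After it, two distinct touched hash cells of the same level have the same value.
\item It is made to an open gate $(j,t,v,a,u)$ with $j<r$, and the entry $(t,H_j(v,a))$ of $K_j$ was not issued earlier.
\item It is made to an open gate of level at most $d$ whose tag $t$ has $G(t)=1$, and no seed with tag $t$ was queried earlier.
\end{enumerate}
An execution is {\em clean} if it has no violation. The {\em stopped execution} halts at the first violation, if there is one, before that query is answered.
\end{defn}

\begin{lem}\label{lem:clean}
Fix the pool, the coins of $\LLL$, and $(\varphi,W)$. For random $(H,K,G)$, the execution is clean with probability at least $\frac{49}{50}$.
\end{lem}

\begin{proof}
We expose $(H,K,G)$ gradually, up to the first violation. For each query we first expose the hash cells that it touches. For a seed, we then expose the value of $G$ at its tag. For a gate, we then expose whether it is open. If it is open and there is no violation of type (V2), we also expose the entry that it issues and, when its level is at most $d$, the value of $G$ at its tag. This information determines all answers and violations.

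A hash cell that is touched for the first time is uniform given the past. Each query touches at most one cell per level. So (V1) occurs with probability at most $rq^2/(2Q)$.

All that is known about an unissued entry of $K$ is that it differs from at most $q$ values that were tried. It is uniform on the remaining values. So (V2) occurs with probability at most $q/(Q-q)$.

Suppose that a gate with tag $t$ exposes $G(t)$. This gate is open, its level is at most $d$, and (V2) has not occurred. Its key was therefore issued by an open gate with tag $t$ at the next level, and so on up to level $r$. Hence at least $\ell$ queries were made to gates with tag $t$, and this can happen for at most $k$ tags.

If the first violation is of type (V3) and not of type (V2), then it exposes $G(t)$ for the first time. Indeed, no seed exposed $G(t)$ before, and a gate that had done so would have been an earlier violation. Gates make at most $k$ first exposures of values of $G$, and each such value is $1$ with probability $1/\ell$ given the past. Altogether, the probability of a violation is at most
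$$\frac{rq^2}{2Q}+\frac q{Q-q}+\frac k\ell\le\frac1{50}.\qedhere$$
\end{proof}

\begin{lem}\label{lem:witness}
In every stopped execution, the entries $(t,a)$ of the functions $\varphi_j$ that are read involve at most $k$ tags $t$. When the entry $(t,a)$ of $\varphi_j$ is read, a seed with tag $t$ has already been queried, and the first such seed $x$ satisfies $a=x[j]$.
\end{lem}

\begin{proof}
The bound on the number of tags was shown in the previous proof. The seed $x$ exists since (V3) has not occurred, and all hash cells on its chain have been touched. We show by downward induction on $j$ that every open gate $(j,t,v,a,u)$ with tag $t$ answered so far has $(v,a)=(v_{j-1}(x),x[j])$. Since (V1) has not occurred, it suffices to show that $H_j(v,a)=v_j(x)$.

For $j=r$ this holds because the gate is open. Let $j<r$. Since (V2) has not occurred, the entry $(t,H_j(v,a))$ of $K_j$ was issued earlier, by an open gate of the form $(j+1,t,H_j(v,a),\cdot,\cdot)$. The induction hypothesis for that gate gives $H_j(v,a)=v_j(x)$.
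\end{proof}

Let $t_1,\dots,t_{k'}$, where $k'\le k$, be the tags in Lemma~\ref{lem:witness}, in the order in which they are first read. Let $i_s$ be the pool index of the first queried seed with tag $t_s$. We call $((i_s,t_s))_{s\le k'}$ the {\em witness list}. Its tags are distinct, and hence so are its indices. The stopped execution depends on $\varphi$ only through the vectors
$$\big(\varphi_j(t_s,x_{i_s}[j])\big)_{j\in[d]},\qquad s=1,\dots,k',$$
and the pair $(i_s,t_s)$ is determined before any part of the $s$th vector is read.

\subsection{Pure Privacy}

For pure privacy we let every good seed reveal $w$ exactly. We compare this labeling with a second one, in which different seeds reveal different vectors out of $16^d$ possibilities. A learner cannot tell the two apart when its $k$ seeds happen to reveal the same vector. Thus $k$ individuals can steer it to any of exponentially many outputs.

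\begin{lem}\label{lem:pure}
If $\LLL$ is a $(\kappa\alpha,\frac12,\epsilon,0,N,q)$-PAL for $(C,\mu)$, then $k\ge\dfrac{(d-2)\ln2}{\epsilon+\ln(NQ+1)}$.
\end{lem}

\begin{proof}
Draw the following independently: the pool, the coins of $\LLL$, a random $(H,K,G)$, a uniform $z\in\Z_{16}^d$, uniform shifts $\rho_{t,j}\in\Z_{16}$ for $t\in\Z_Q$ and $j\in[d]$, and candidates $w_{j,b}$ for $j\in[d]$ and $b\in\Z_{16}$. Here $w_{j,b}$ is uniform among the elements of $\Z_Q$ that are congruent to $b$ modulo $16$. Let $w_j=w_{j,z_j}$, and call the payload points $(j,w_{j,b})$ with $b\ne z_j$ {\em decoys}. Complete $(H,K,G)$ to two secrets:
\begin{align*}
\sigma:&\qquad W_j=\{w_j\},&\varphi_j(t,a)&=w_j;\\
\sigma':&\qquad W'_j=\{w_{j,b}:b\in\Z_{16}\},&\varphi'_j(t,a)&=w_{j,\,(a+\rho_{t,j})\bmod16}.
\end{align*}
Let $S$ and $S'$ be the pool labeled by $c_\sigma$ and by $c_{\sigma'}$. Note that $S$ does not depend on $\rho$, and $S'$ does not depend on $z$.

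Say that $h$ is {\em near} $z$ if $\hat w_j(h)\equiv z_j\pmod{16}$ for at least $d/2$ indices $j$. For every fixed $h$,
\begin{equation}\label{eq:near}
\Pr_z[h\text{ is near }z]\le2^d\cdot16^{-d/2}=2^{-d}.
\end{equation}

Consider the event that the execution on $S$ is clean, queries no decoy, and outputs a hypothesis near $z$. Given $z$ and $w$, the decoys are independent of this execution, so one of them is queried with probability at most $16q/Q$. By Claim~\ref{claim:density}, Lemma~\ref{lem:clean}, and Observation~\ref{obs:decode}, the event has probability at least $\frac12-\frac1{100}-\frac1{50}-\frac{16q}Q\ge\frac14$.

There are at most $(NQ+1)^k$ possible witness lists. We can therefore fix a list $\Lambda$ such that the event $E_1$, that the above holds and the witness list is $\Lambda$, satisfies
\begin{equation}\label{eq:list}
\Pr[E_1]\ge\tfrac14(NQ+1)^{-k}.
\end{equation}
Let $E_2$ be the event that for every $(i,t)\in\Lambda$, the point $x_i$ is a seed and $x_i[j]+\rho_{t,j}\equiv z_j\pmod{16}$ for all $j\in[d]$. The event $E_1$ does not depend on $\rho$, and it implies that these points are seeds. The tags in $\Lambda$ are distinct, so $\Pr[E_1\cap E_2]=16^{-d|\Lambda|}\Pr[E_1]$.

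On $E_1\cap E_2$, every query of the execution on $S$ has the same answer in $S'$. Indeed, no decoy is queried, and by Lemma~\ref{lem:witness} and $E_2$ we have $\varphi'_j(t,a)=w_j$ at every entry that is read. So the two executions coincide, and
\begin{equation}\label{eq:transfer}
\Pr[\LLL(S')\text{ is near }z,\text{ and }E_2]\ge16^{-d|\Lambda|}\Pr[E_1].
\end{equation}

Let $S''$ be obtained from $S'$ by replacing the entries whose indices appear in $\Lambda$ with a fixed labeled point. The event $E_2$ does not depend on the coins of $\LLL$. Condition on everything except these coins, and apply the definition of privacy at most $k$ times. This gives
$$\Pr[\LLL(S')\text{ is near }z,\text{ and }E_2]\le e^{\epsilon k}\Pr[\LLL(S'')\text{ is near }z,\text{ and }E_2].$$
The removed points $x_i$ are independent of each other and of $(\LLL(S''),z,\rho)$. Given this triple, $E_2$ therefore has probability at most $16^{-d|\Lambda|}$. Moreover, $\LLL(S'')$ is independent of $z$. By~(\ref{eq:near}), the right-hand side is at most $e^{\epsilon k}\,16^{-d|\Lambda|}\,2^{-d}$. Comparing with~(\ref{eq:list}) and~(\ref{eq:transfer}) yields $2^{d-2}\le\big(e^\epsilon(NQ+1)\big)^k$.
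\end{proof}

\subsection{Approximate Privacy}

Under approximate privacy, a learner can publish a vector once a few seeds agree on it. We therefore let every seed reveal $w$ with its own pattern of erasures, and use this pattern as a fingerprint.

Let $\gamma=\frac1{100(k+1)}$ and $\theta_0=\arcsin\sqrt\gamma$. Draw the following independently: the pool, the coins of $\LLL$, a random $(H,K,G)$, a uniform $w\in\Z_Q^d$, uniform shifts $\rho_{t,j}\in[0,1)$ for $t\in\Z_Q$ and $j\in[d]$, and biases $p_1,\dots,p_d$. With probability $1-\eta/2$ we set $p_j=1$. Otherwise we set $p_j=\sin^2\theta_j$ for a uniform $\theta_j\in[\theta_0,\frac\pi2-\theta_0]$, so that $p_j\in[\gamma,1-\gamma]$. Complete the secret $\sigma$ by setting $W_j=\{w_j\}$ and
$$b_j(t,a)=\one\big[(a/Q+\rho_{t,j})\bmod1<p_j\big],\qquad
\varphi_j(t,a)=\begin{cases}w_j&\text{if }b_j(t,a)=1,\\\bot&\text{otherwise.}\end{cases}$$
Let $S$ be the pool labeled by $c_\sigma$. Condition (C1) always holds. As $d$ is large, a Chernoff bound shows that (C2) fails with probability at most $\frac1{100}$. With Claim~\ref{claim:density}, we get $\Pr[c_\sigma\notin C]\le\frac1{50}$.

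For a bit $b$, let $\xi_j(b)=(b-p_j)/\sqrt{p_j(1-p_j)}$ if $p_j<1$, and $\xi_j(b)=0$ if $p_j=1$. For a hypothesis $h$, a seed $x$, and $t\in\Z_Q$, define
$$\score(h,x,t)=\sum_{j=1}^d\one[\hat w_j(h)=w_j]\cdot\xi_j\big(b_j(t,x[j])\big).$$
The score of a point that is not a seed is $0$. Let $\zeta=\eta/52$. We first show that, with noticeable probability, an accurate hypothesis gives some individual a high score.

\begin{claim}\label{claim:complete}
If $\LLL$ is a $(\kappa\alpha,\frac12,N,q)$-AL for $(C,\mu)$, then $k\ge1$ and
$$\Pr\big[\exists i\in[N],\,t\in\Z_Q:\ \score(\LLL(S),x_i,t)\ge\zeta d/k\big]\ge\zeta^2/k.$$
\end{claim}

\begin{proof}
Let $Z_j$ indicate that the execution is clean and that its output $h$ has $\hat w_j(h)=w_j$. By Lemma~\ref{lem:clean} and Observation~\ref{obs:decode},
\begin{equation}\label{eq:Z}
\sum_j\E Z_j\ge\frac{3d}4\Big(\frac12-\frac1{50}-\frac1{50}\Big)\ge\frac d3.
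\end{equation}

Let $R$ consist of the pool, the coins, $H$, $K$, $G$, and $w$. For the witness list of the stopped execution, let $B_s=(b_j(t_s,x_{i_s}[j]))_{j\in[d]}$. When $(i_s,t_s)$ is determined, the shifts $\rho_{t_s,j}$ have not yet affected the execution. So, given $R$, $p$, and $B_1,\dots,B_{s-1}$, the bits $B_{s,j}$ are independent with means $p_j$. For $k'<s\le k$, draw $B_s$ afresh from the same distribution. Then, given $(R,p)$, the vectors $B_1,\dots,B_k$ are i.i.d. By Lemma~\ref{lem:witness}, the number $k'$ and the indicators $Z_j$ are functions of $(R,B_1,\dots,B_k)$ alone. Furthermore, $\one[k'<s]$ and $Z_j\one[k'<s]$ are determined by $(R,B_1,\dots,B_{s-1})$. Define
$$M_j=\sum_{s\le k'}\xi_j(B_{s,j}),\qquad Y=\sum_jZ_jM_j.$$
Since each $\xi_j(B_{s,j})$ has conditional mean $0$ and variance at most $1$, it follows that
\begin{equation}\label{eq:martingale}
\E[Z_jM_j]=\E\Big[Z_j\sum_{s\le k}\xi_j(B_{s,j})\Big]\qquad\text{and}\qquad\E M_j^2\le k.
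\end{equation}

We next bound $\E Y$ from below. For $y\in[0,1]$, let $g_j(y)$ be the expectation of $Z_j$ in the experiment in which $p_j$ is fixed to $y$. Conditioning on the column $(B_{s,j})_{s\le k}$ shows that $g_j(y)=\sum_{b\in\{0,1\}^k}a_b\,y^{|b|}(1-y)^{k-|b|}$, where the numbers $a_b\in[0,1]$ do not depend on $y$. Differentiating, for $y=\sin^2\theta\in[\gamma,1-\gamma]$ we get
$$\E\Big[Z_j\sum_{s\le k}\xi_j(B_{s,j})\ \Big|\ p_j=y\Big]=\sqrt{y(1-y)}\;g_j'(y)=\frac12\cdot\frac{\rm d}{{\rm d}\theta}\,g_j(\sin^2\theta).$$
Averaging over $p_j$ and using~(\ref{eq:martingale}),
\begin{equation}\label{eq:EY}
\E Y=\frac\eta{2\pi-8\theta_0}\sum_j\big(g_j(1-\gamma)-g_j(\gamma)\big).
\end{equation}

A column of bias $\gamma$ is all zeros, except with probability $k\gamma\le\frac1{100}$. Thus $g_j(\gamma)\le g_j(0)+\frac1{100}$, and likewise $g_j(1-\gamma)\ge g_j(1)-\frac1{100}$. Also, $g_j(1)\ge\E Z_j-\frac\eta2\ge\E Z_j-\frac1{32}$.

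To bound $g_j(0)$, note that when $p_j=0$ the value $w_j$ affects only the label of the point $(j,w_j)$. The execution in which this label is set to $0$ is independent of $w_j$, and it agrees with the true execution unless it queries that point. Hence $g_j(0)\le(q+1)/Q\le\frac1{100}$. By~(\ref{eq:Z}), the sum in~(\ref{eq:EY}) is at least $d(\frac13-\frac1{32}-\frac3{100})\ge\frac d4$. Therefore
$$\E Y\ge\frac{\eta d}{8\pi}\ge2\zeta d.$$
In particular $k\ge1$, as $Y=0$ otherwise.

By~(\ref{eq:martingale}) and the triangle inequality, $\sqrt{\E Y^2}\le d\sqrt k$. The Cauchy--Schwarz inequality now gives $2\zeta d\le\E Y\le\zeta d+d\sqrt{k\Pr[Y\ge\zeta d]}$, that is, $\Pr[Y\ge\zeta d]\ge\zeta^2/k$. When $Y\ge\zeta d$, the execution is clean and $Y=\sum_{s\le k'}\score(\LLL(S),x_{i_s},t_s)$. One of these at most $k$ scores is then at least $\zeta d/k$.
\end{proof}

We next show that an individual whose entry was removed rarely has a high score. Let $S^{(i)}$ be $S$ with its $i$th entry replaced by $(x_0,c_\sigma(x_0))$, for a fixed $x_0\in X$.

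\begin{claim}\label{claim:sound}
If $1\le k\le\sqrt d$, then for every $i\in[N]$ and $t\in\Z_Q$,
$$\Pr\big[\score(\LLL(S^{(i)}),x_i,t)\ge\zeta d/k\big]\le\exp\Big(-\frac{\zeta^2d}{24k^2}\Big).$$
\end{claim}

\begin{proof}
Condition on all random choices other than $x_i$, and on $x_i$ being a seed. This fixes $\LLL(S^{(i)})$. The coordinates of $x_i$ are independent and uniform, so the score is a sum of $d$ independent terms.

The mean of $b_j(t,x_i[j])$ is within $1/Q$ of $p_j$. If $p_j<1$, then $\frac1{p_j(1-p_j)}\le\frac2\gamma\le400k$. Each term therefore has absolute value at most $20\sqrt k$, mean at most $20\sqrt k/Q$, and second moment at most $1+400k/Q\le2$. Let $\tau=\zeta d/k$. Since $Q\ge d^5$ and $d$ is large, the mean of the score is at most $\tau/2$. By Bernstein's inequality, the score reaches $\tau$ with probability at most
$$\exp\Big(-\frac{\tau^2/4}{4d+40\sqrt k\,\tau/3}\Big)\le\exp\Big(-\frac{\tau^2}{24d}\Big).\qedhere$$
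\end{proof}

\begin{lem}\label{lem:approx}
If $\LLL$ is a $(\kappa\alpha,\frac12,\epsilon,\delta,N,q)$-PAL for $(C,\mu)$ with $\delta\le\frac1{dN}$, then $k=\Omega\Big(\sqrt{\frac d{\epsilon+\log(N\ell)}}\Big)$.
\end{lem}

\begin{proof}
We may assume that $k\le\sqrt d$, and $k\ge1$ by Claim~\ref{claim:complete}. For each $i$, condition on everything except the coins of $\LLL$. Apply the definition of privacy to the neighbors $S,S^{(i)}$ and to the set of hypotheses $h$ with $\max_t\score(h,x_i,t)\ge\zeta d/k$. Averaging, summing over $i$, and using Claims~\ref{claim:complete} and~\ref{claim:sound}, we obtain
$$\frac{\zeta^2}k\le NQe^\epsilon\exp\Big(-\frac{\zeta^2d}{24k^2}\Big)+N\delta.$$
As $d$ is large, $N\delta\le\frac1d\le\frac{\zeta^2}{2k}$. Hence $\frac{\zeta^2d}{24k^2}\le\epsilon+\ln(2kNQ/\zeta^2)=O(\epsilon+\log(N\ell))$.
\end{proof}

\subsection{The Separation}

Lemmas~\ref{lem:nonprivate}, \ref{lem:pure}, and~\ref{lem:approx}, together with $q\ge k\ell$, prove our main theorem. The assumption $q\le\ell^2/100$ loses no generality, because both bounds below are immediate when $q>\ell^2/100\ge\ell d/100$.

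\begin{thm}\label{thm:main}
For every constant $\kappa\ge1$ there is a $d_0$ such that for all integers $\ell\ge d\ge d_0$ there are a class $C$, a distribution $\mu$, and an $\alpha=\Theta(\ell^{-5})$ with the following properties.
\begin{enumerate}[itemsep=1pt]
\item $\log|C|=\poly(\ell)$, and $C$ has an $\alpha$-cover of size $2^{O(d\log\ell)}$.
\item $(C,\mu)$ has an $(\alpha,\frac1{100},\poly(\ell),O(\ell\log\ell))$-AL.
\item For all $\epsilon\ge0$ and $N$, every $(\kappa\alpha,\frac12,\epsilon,0,N,q)$-PAL for $(C,\mu)$ has
$$q=\Omega\Big(\ell\cdot\frac d{\epsilon+\log(N\ell)}\Big).$$
\item For all $\epsilon\ge0$, $N$, and $\delta\le\frac1{dN}$, every $(\kappa\alpha,\frac12,\epsilon,\delta,N,q)$-PAL for $(C,\mu)$ has
$$q=\Omega\Big(\ell\cdot\sqrt{\frac d{\epsilon+\log(N\ell)}}\Big).$$
\end{enumerate}
\end{thm}

Take $\kappa=212$, and write $m=\Theta(\ell\log\ell)$ and $D=\Theta(d\log\ell)$ for the bounds in the first two items. Theorems~\ref{thm:upper} and~\ref{thm:main} then match up to factors polylogarithmic in $m$, which gives the second row of Table~\ref{table:results}. The choice $d=\ell$ shows that both exponents in Corollary~\ref{cor:upper} are optimal.

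\begin{cor}
There is a family of problems, learnable with $m$ labels from a pool of size $\poly(m)$, on which every private active learner with $N=\poly(m)$, $\epsilon=O(\log m)$, and error at most $\kappa$ times larger needs $\Omega(m^2/\log^3m)$ labels if $\delta=0$, and $\Omega(m^{3/2}/\log^2m)$ labels if $\delta\le\frac1{mN}$. In either case, a private learner with $\epsilon=O(\log m)$ that uses only $m^{1+o(1)}$ labels needs a pool of size $2^{m^{1-o(1)}}$.
\end{cor}

\begin{rem}
For $\epsilon=\ln(100m)$, protecting only the labels costs no extra queries: flip each label with probability $\frac1{100m}$ and run the non-private learner. The corollary still applies for this $\epsilon$. In this range, the additional labels are therefore spent on protecting the {\em unlabeled} points, even though their distribution is public.
\end{rem}

\section{Removing the Overhead for Passive Learners}\label{sec:passive}

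The results of~\cite{BNS15} are distribution-free, while our lower bounds concern a fixed distribution. We end by showing that fixing the distribution does not by itself create a gap. A passive learner that knows $\mu$ can generate unlabeled examples on its own. So a passive learner with $m$ labels is the same as an $(\alpha,\beta,m,m)$-AL.

\begin{thm}\label{thm:passive}
Let $0<\beta\le\frac16$ and $0<\epsilon\le1$. If $(C,\mu)$ has an $(\alpha,\beta,m,m)$-AL, then it has a $(2\alpha,6\beta,\epsilon,0,N,m)$-PAL with $N=\lceil m^3/(\beta^2\epsilon)\rceil$.
\end{thm}

\begin{proof}
Let $\AAA$ be the given learner, $\gamma=\beta/m$, and $\epsilon_0=2\ln(1/\gamma)$. For a distribution $P$ on $C$, let $\AAA_P$ take $m$ labeled examples and output $f\in C$ with probability proportional to $P(f)\big(\frac\gamma{1-\gamma}\big)^{e(f)}$, where $e(f)$ is the number of mistakes of $f$ on these examples. By Proposition~\ref{prop:exp}, $\AAA_P$ is $\epsilon_0$-private.

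Draw $c\sim P$, label $m$ random examples by $c$, and flip each label independently with probability $\gamma$. Run both $\AAA$ and $\AAA_P$ on this noisy sample. Some label is flipped with probability at most $\beta$, so the output of $\AAA$ is within $\alpha$ of $c$, except with probability $2\beta$. The output $f$ of $\AAA_P$ is a draw from the conditional distribution of $c$ given the sample. Hence the output of $\AAA$ is also within $\alpha$ of $f$, except with probability $2\beta$. It follows that $\Pr[\error(c,f)>2\alpha]\le4\beta$. Without the flips, this probability is at most $5\beta$.

Associate with every $\epsilon_0$-private algorithm on $m$ examples the vector, indexed by $c\in C$, of its probabilities of error above $2\alpha$. These vectors form a convex set. If this set were disjoint from $(-\infty,6\beta]^C$, a separating hyperplane would give a distribution $P$ under which every such algorithm fails with probability at least $6\beta$. This is false for $\AAA_P$. So some $\epsilon_0$-private algorithm fails with probability at most $6\beta$ on every $c\in C$.

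Run this algorithm on $m$ distinct random entries of the pool. Since $\frac mNe^{\epsilon_0}\le\epsilon$, the result is $\epsilon$-private by Proposition~\ref{prop:sub}.
\end{proof}

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{BF13} M.-F. Balcan and V. Feldman. Statistical active learning algorithms for noise tolerance and differential privacy. arXiv:1307.3102. Preliminary version in {\em NIPS}, 2013.

\bibitem{BBG18} B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In {\em NeurIPS}, 2018.

\bibitem{BTT18} R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.

\bibitem{BBKN14} A. Beimel, H. Brenner, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. {\em Machine Learning}, 94(3), 2014.

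\bibitem{BNS15} A. Beimel, K. Nissim, and U. Stemmer. Learning privately with labeled and unlabeled examples. In {\em SODA}, 2015. arXiv:1407.2662.

\bibitem{BI91} G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. {\em Theoretical Computer Science}, 86(2), 1991.

\bibitem{BFGM24} J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.

\bibitem{BS16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In {\em TCC}, 2016.

\bibitem{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In {\em STOC}, 2014.

\bibitem{CH11} K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In {\em COLT}, 2011.

\bibitem{Dam89} I. Damg{\aa}rd. A design principle for hash functions. In {\em CRYPTO}, 1989.

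\bibitem{Das05} S. Dasgupta. Coarse sample complexity bounds for active learning. In {\em NIPS}, 2005.

\bibitem{DNMR14} C. Dimitrakakis, B. Nelson, A. Mitrokotsa, and B. Rubinstein. Robust and private Bayesian inference. In {\em ALT}, 2014.

\bibitem{DSWZ23} I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. In {\em EUROCRYPT}, 2023.

\bibitem{DKMMN06} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In {\em EUROCRYPT}, 2006.

\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In {\em FOCS}, 2015.

\bibitem{FX14} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. In {\em COLT}, 2014.

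\bibitem{HY15} S. Hanneke and L. Yang. Minimax analysis of active learning. {\em JMLR}, 16, 2015.

\bibitem{HLM12} M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In {\em NIPS}, 2012.

\bibitem{HR10} M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In {\em FOCS}, 2010.

\bibitem{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. In {\em STOC}, 2010.

\bibitem{KLNRS08} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? In {\em FOCS}, 2008.

\bibitem{KPT97} J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. In {\em STOC}, 1997.

\bibitem{KMT93} S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. {\em Machine Learning}, 11, 1993.

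\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In {\em FOCS}, 2007.

\bibitem{Mer89} R. C. Merkle. One way hash functions and DES. In {\em CRYPTO}, 1989.

\bibitem{NRS07} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In {\em STOC}, 2007.

\bibitem{PTU24} N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604, 2023.

\bibitem{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. {\em Journal of the ACM}, 55(2), 2008.

\bibitem{WFS15} Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In {\em ICML}, 2015.

\end{thebibliography}

\appendix

\section{Some Standard Tools}\label{sec:tools}

\begin{prop}[Exponential Mechanism~\cite{MT07}]\label{prop:exp}
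Let $P$ be a fixed distribution on a finite set. Suppose that for every $o$ in this set, $u(S,o)$ changes by at most $1$ when one entry of $S$ changes. Then choosing $o$ with probability proportional to $P(o)\exp(\epsilon\,u(S,o)/2)$ is $\epsilon$-private.
\end{prop}

\begin{prop}[Composition~\cite{DKMMN06,BS16}]\label{prop:comp}
The adaptive composition of an $(\epsilon_1,\delta_1)$-private algorithm and an $(\epsilon_2,\delta_2)$-private algorithm is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-private. The adaptive composition of $T$ algorithms, each of them $\epsilon$-private, is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private for every $0<\delta<1$, where $\rho=T\epsilon^2/2$.
\end{prop}

\begin{prop}[Subsampling~\cite{KLNRS08,BBG18}]\label{prop:sub}
Let $\AAA$ be $(\epsilon_0,\delta)$-private on databases of size $n$. Running $\AAA$ on $n$ distinct uniformly random entries of a database of size $N$, in random order, is $\big(\ln(1+\frac nN(e^{\epsilon_0}-1)),\frac nN\delta\big)$-private. In particular, it is $(\frac nNe^{\epsilon_0},\delta)$-private.
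\end{prop}

\begin{prop}[Bernstein's Inequality]
Let $Y$ be a sum of independent random variables, each always within $M$ of its mean, and let ${\rm Var}(Y)\le V$. Then for every $s>0$,
$$\Pr[Y\ge\E Y+s]\le\exp\Big(-\frac{s^2}{2V+2Ms/3}\Big).$$
\end{prop}

\end{document}
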